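# The Price of Patching Each Variable Separately: Near-Tight Risk Bounds in a Gaussian Model of Irregular Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-based forecasters for irregular multivariate time series (IMTS), such as RosFormer, compress each variable on its own and align the variables afterwards. We determine what this order of operations costs in a Gaussian model. Two variables differ by an unknown constant and share a trend whose $k$-th derivative is white noise, where $k\ge2$. They are observed without noise at independent Poisson times of rate $n$, and the task is to forecast their difference. For every budget of $B\ge C\log n$ bits, we find the least mean squared error over all variable-level encoders and all decoders, up to powers of $\log n$. For $k=2$ and unit trend amplitude, it is $n^{-3}/(n+\min\{B,n\}^2)$. Thus, up to logarithms, patching loses a factor $n$ against the Kalman filter until $B$ reaches $\sqrt n$, and closing the gap takes $n$ bits. We also find the optimal error when the encoders may exchange messages. Two messages improve on patching by a polynomial factor at intermediate budgets, and further rounds gain at most logarithmic factors.

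## 1 Introduction

The variables of an IMTS are observed at different times. Patch-based models reduce computation by summarizing the observations of each variable in a few embeddings (Zhang et al., 2024; Hu et al., 2025). RosFormer (Anonymous, 2027) attaches a temporal anchor and a compactness score to each embedding. It addresses cross-variable misalignment with a graph built on anchor differences, and then evolves one linear-noise stochastic differential equation (LNSDE) per patch. Its authors list the loss of temporal detail as a limitation and suggest adaptive or hierarchical patches as a remedy.

We ask how far such refinements can go while each variable is still encoded separately. We study a Gaussian model in which one real number per variable would give the optimal forecast if both encoders knew both sets of timestamps. The loss in this model therefore comes from the unknown relative timing that anchors are meant to convey.

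A sharp answer faces three difficulties. **First, the two records are strongly dependent.** They sample the same path, so bounds for independent inputs do not apply directly. **Second, the useful information lies in rare clusters of observations.** These occur at many nested scales. **Third, a cluster can be much easier for one encoder to recognize than for the other.** The answer therefore depends on whether the encoders can communicate.

We handle dependence by treating missing observations as independent erasures. We assign each cluster a type, which controls both its information and the cost of finding it. We then optimize over types and construct encoders that search for the best ones. Our contributions, all for the two-variable model of Section 3.1, are as follows:

- We determine the optimal risk of variable-level patching for every order $k\ge2$, up to logarithms. The lower bound covers adaptive and hierarchical patches of each variable, followed by any network.
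- We determine the optimal risk with cross-variable feedback, again up to logarithms. For $k\ge4$, feedback can recover the whole factor $n$ lost by patching at the same budget.
- We deduce a lower bound on the size of any bounded patch representation that tolerates small perturbations. We also show a logarithmic loss when the data come from an LNSDE.

## 2 Related Work

**Patch-based and continuous-time models.** ContiFormer (Chen et al., 2023) evolves a trajectory from every observation. RosFormer reduces the number of trajectories by combining the patch encoder of T-PatchGNN (Zhang et al., 2024) with LNSDEs (Oh et al., 2024). Its analysis concerns the propagation of embedding perturbations. We study what the embeddings can contain, and do not use that analysis.

**Sensor fusion.** Estimating the offset between sensors is a standard tracking problem (Taghavi et al., 2016). Distributed Kalman filters can reproduce the centralized estimate (Govaers & Koch, 2012), but each sensor must know the measurement models of the others (Reinhardt et al., 2012). Our bounds quantify the cost of not knowing the measurement times.

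**Estimation under communication constraints.** Braverman et al. (2016) treat samples that are independent given the parameter. Gopalan et al. (2025) study expectations under a product of two privately held distributions. The closest results are those of Hadar et al. (2019) on correlations and Liu (2021) on densities. Liu proves a logarithmic gap between one-way and interactive protocols. In both papers the parties' samples are paired by a common index, whereas here the useful matches must be found. We know of no earlier matching bounds for this asynchronous problem.

**Borrowed techniques.** Conditioning to make the inputs independent comes from Bar-Yossef et al. (2004). The cancellation in Lemma B.1(iii) is the idea behind the small-advantage disjointness bounds of Braverman & Moitra (2013) and Göös & Watson (2016). Lemma B.2 uses local interpolation in the manner of Favard (1940) and de Boor (1975). Our cluster estimator is a difference-based estimator, as in Yatchew (1997).

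## 3 Proposed Method

### 3.1 Problem Setup and Design Objectives

Fix an integer $k\ge2$ and an amplitude $\sigma\ge1$. Let

$$
x^1(t)=\theta+Z(t),\qquad x^2(t)=Z(t),\qquad Z(t)=\sigma\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,dW_s, \tag{1}
$$

where $\theta\sim N(0,1)$ and $W$ is a Brownian motion. The case $k=2$ is the constant-velocity model used in tracking.

Variable $v$ is observed exactly at the points of a rate-$n$ Poisson process on $[1,2]$. The two Poisson processes, $\theta$ and $W$ are independent. The record $\mathcal S^v$ lists the times and values of variable $v$. The target at any future time $t$ is $x^1(t)-x^2(t)=\theta$, and the risk is the mean squared error (MSE).

We compare three classes of forecasters. All may know $k,n,\sigma$ and use independent shared randomness and unlimited computation.

- A **patch forecaster** decodes two messages $M_1(\mathcal S^1)$ and $M_2(\mathcal S^2)$ of total length $B$ bits.
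- In a **feedback forecaster**, the two encoders exchange at most $B$ bits over any number of rounds. The decoder reads the transcript.
- A **joint forecaster** reads both records. The best one is the posterior mean, which a Kalman filter computes with a state of dimension $k+1$.

Write $\mathcal R_{\rm patch}$, $\mathcal R_{\rm fb}$ and $\mathcal R_{\rm joint}$ for the optimal risks. At finite precision, RosFormer is a patch forecaster. Its embeddings, anchors and compactness scores form the messages. Its graph, trajectories and attention belong to the decoder.

**Normalized units.** In Sections 3.2–3.4 and in the appendix, we multiply time by $n$ and divide values by $\sigma n^{1/2-k}$. The window becomes $[n,2n]$, and the sampling rate and amplitude become one. The prior variance of $\theta$ becomes $n^{2k-1}/\sigma^2$.

### 3.2 Quadrature Encoding

Each encoder integrates local polynomial interpolants of its observations and sends the resulting time average. The decoder subtracts the two averages. This uses $O(\log n)$ bits and has risk $O(1/n)$ in normalized units.

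### 3.3 Cluster Encoding

Let $S$ be a set of $k+1$ nearby timestamps drawn from both variables, with observed values $x$. Let $u$ equal one at the timestamps of variable 1 and zero at the others. Write

$$[S]f=\sum_{t\in S}f(t)\prod_{t'\in S\setminus\{t\}}(t-t')^{-1}$$

for the divided difference. It annihilates polynomials of degree below $k$, so

$$
\hat\theta=\frac{[S]x}{[S]u}=\theta+\frac{[S]Z}{[S]u} \tag{2}
$$

cancels the local trend. Its error is small when the two variables are tightly interleaved. Neither encoder knows where this happens. Each therefore reports the groups of its own observations that could complete such a cluster, and the decoder looks for a match.

### 3.4 Cross-Variable Feedback

With feedback, encoder 1 reports tight groups of $k$ of its own observations. Encoder 2 replies with one observation that completes a group. Without feedback this pattern is wasteful, because encoder 2 cannot tell which of its observations will be needed. Appendix A gives the details of all three schemes.

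## 4 Theoretical Analysis

We return to the original units. Let $\gamma=4-2/\lfloor k/2\rfloor$, and define

$$
\Psi_{\rm patch}=\begin{cases}\min\{B^{\gamma},\,n^2\},&k\ne3,\\ \min\{B^{5/2},\,nB,\,n^2\},&k=3,\end{cases}
$$

$$
\Psi_{\rm fb}=\min\{B^{2k-1},\,nB^{k-1},\,n^2\},\qquad \Psi_{\rm joint}=n^2,\qquad
\mathcal E(\psi)=\min\Big\{1,\ \frac{\sigma^2n^{1-2k}}{n+\psi}\Big\}.
$$

**Theorem 4.1** (Optimal Risk)**.** *For every $k\ge2$ there are $c,C,n_0>0$, depending only on $k$, with the following property. In the model of Section 3.1, let $n\ge n_0$, $\sigma\ge1$ and $B\ge C\log n$. Then, for each class $\star\in\{\mathrm{patch},\mathrm{fb},\mathrm{joint}\}$,*

$$
c\,\mathcal E\big(\Psi_\star\log^{C}n\big)\ \le\ \mathcal R_\star\ \le\ C\,\mathcal E\big(\Psi_\star/\log^{C}n\big). \tag{3}
$$

*The lower bounds hold for every $B\ge1$. The feedback upper bound needs only two messages.*

*Proof.* Appendix A proves the upper bounds, and Appendix B proves the lower bounds. □

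**Remark 4.2.** When $\Psi_\star\le n/\log^Cn$, the two sides of (3) agree up to a constant. Throughout this range, nothing in the class beats one quadrature value per variable by more than a constant factor.

A bit budget also arises when real-valued embeddings are required to be robust.

**Corollary 4.3** (Robust Patch Representations)**.** *Suppose each variable is encoded separately into $P$ patches. Each patch consists of a $D$-dimensional embedding, an anchor and a compactness score, with entries in $[-R,R]$. Suppose the forecast has risk at most $\mathcal R$ under every data-dependent perturbation of these $q=2P(D+2)$ numbers with Euclidean norm at most $\rho$. Then $\mathcal R\ge\mathcal R_{\rm patch}$ at the budget*

$$B=q\big\lceil\log_2(1+2R\sqrt q/\rho)\big\rceil .$$

*Proof.* Rounding each entry toward zero to a multiple of $\rho/\sqrt q$ is an admissible perturbation. It turns the model into a $B$-bit patch forecaster. □

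Logarithmic factors matter in the remaining case $k=1$, which corresponds to data generated by an LNSDE.

**Proposition 4.4** (LNSDE Data)**.** *Let $dz=z\,dW$ in $\mathbb R^2$, with scalar $W$ and $z(0)=(e^\theta,1)$. Sample the coordinates as in Section 3.1, and take $\log(z^1/z^2)$ as the target. There are absolute constants $c,C>0$ such that, for large $n$ and $C\log n\le B\le n/\log^Cn$,*

$$
c\,n^{-2}\le\mathcal R_{\rm patch}\le C\,n^{-2},\qquad \mathcal R_{\rm joint}\le \frac{C}{n^2\log n}.
$$

*Proof.* See Appendix B.5. □

## 5 Consequences

### 5.1 Budget Thresholds

Table 1 reads two thresholds off Theorem 4.1. The first is the budget at which a forecaster starts to beat quadrature. The second is the budget at which it matches the Kalman filter.

Table 1: Budget thresholds for $\sigma=1$, up to powers of $\log n$. Here $j=\lfloor k/2\rfloor$.

| Order | Patch: first gain | Patch: matches Kalman | Feedback: first gain | Feedback: matches Kalman |
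|---|---|---|---|---|
| $k=2$ | $n^{1/2}$ | $n$ | $n^{1/3}$ | $n$ |
| $k=3$ | $n^{2/5}$ | $n$ | $n^{1/5}$ | $n^{1/2}$ |
| $k=4$ | $n^{1/3}$ | $n^{2/3}$ | $n^{1/7}$ | $n^{1/3}$ |
| $k\ge5$ | $n^{j/(4j-2)}$ | $n^{j/(2j-1)}$ | $n^{1/(2k-1)}$ | $n^{1/(k-1)}$ |

### 5.2 Results Analysis

**Number of trajectories.** Let $\sigma=1$ and $k\in\{2,3\}$, and suppose $R/\rho\le n^{O(1)}$ in Corollary 4.3. Matching the Kalman filter up to logarithms then requires $PD\ge n/\log^{O(1)}n$. At fixed width, patching can reduce the number of trajectories by only a polylogarithmic factor at this accuracy. Every larger $k$ still requires $PD\ge\sqrt n$ for large $n$.

**A constant gap in MSE.** Take a strong trend, $\sigma^2=n^{2k+1/2}$. The Kalman filter has risk at most $n^{-1/2}\log^{O(1)}n$. Every patch forecaster with $B\le n^{1/4}$ has risk at least $c$, which is within a constant factor of ignoring the data.

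**Value of feedback.** Let $\sigma=1$, $k\ge4$ and $B=n^{1/(k-1)}$. Then $\Psi_{\rm patch}\le n$ and $\Psi_{\rm fb}=n^2$. Letting one encoder hear the other reduces the risk by a factor $n$, up to logarithms.

**Test-time missingness.** Keeping each observation independently with probability $p$ replaces $n$ by $pn$. The lower bound then applies even to a retrained model. Take $k=2$, $\sigma=1$ and $\sqrt n\le B\le pn$. Up to logarithms, the optimal patch risk grows by a factor $p^{-3}$, while the Kalman risk grows by $p^{-5}$. A flatter degradation curve can therefore be a symptom of compression.

### 5.3 Limitation

The model has two variables and exact observations. The lower bounds survive independent measurement noise, since the encoders could add it themselves, but the upper bounds and the gaps need not. The gaps concern the difference of the variables. At fixed amplitude and horizon, the error in forecasting either variable alone is dominated by future process noise. The lower bound needs finite precision or robustness, including for anchors and compactness scores. We do not determine the powers of $\log n$, and we make no claim about benchmark datasets.

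## 6 Conclusion

For two asynchronously sampled integrated Brownian signals, we found the optimal trade-off between patch size and the error in forecasting their difference, up to logarithms. Within a given budget, no choice of variable-level patches or later alignment module beats the patch rate by more than logarithmic factors. Exchanging information before compression can beat it by a polynomial factor.

# Appendix

Section A proves the upper bounds, and Section B proves the lower bounds. We use normalized units, write $\Lambda=\log n$, and take $n$ large. Constants depend only on $k$ and may change from line to line.

## A Encoder Details and Upper Bounds

### A.1 Failure Events and Rounding

Each scheme below has a failure event that depends only on the timestamps and has probability $O(n^{-2k-1})$. On this event the decoder outputs zero, which adds $O(n^{-2})$ to the risk.

Transmitted reals are clipped to $[-n^C,n^C]$ and rounded to multiples of $n^{-C}$, so each costs $O(\Lambda)$ bits. Every estimator below is linear in transmitted values whose fourth moments are $n^{O(1)}$. Its coefficients, and their derivatives in the transmitted times, are also $n^{O(1)}$. For large $C$, clipping and rounding therefore change the estimate by at most $1/n$ in $L^2$.

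### A.2 Quadrature Encoding

Take $\lfloor n\rfloor$ consecutive unit intervals $F_i$ in the window, and fix a variable. Let $\varrho_i\ge1$ be the least integer such that the variable has $k$ timestamps within distance $\varrho_i$ of $F_i$ that are pairwise at least one apart. Then $\Pr(r\le\varrho_i<\infty)\le Ce^{-cr}$. The scheme fails if the whole window has no such $k$ timestamps, which has probability at most $Ce^{-cn}$.

Let $\mathcal I_i(f)$ be the integral over $F_i$ of the polynomial that interpolates $f$ at these $k$ timestamps. By (1),

$$\mathcal I_i(Z)-\int_{F_i}Z=\int K_i(s)\,dW_s,$$

where $K_i(s)$ is the error of the rule on $t\mapsto(t-s)_+^{k-1}/(k-1)!$. Set $K_i=0$ on the failure event.

The rule is exact in degree below $k$. Hence $K_i$ vanishes beyond distance $\varrho_i$ from $F_i$. Lagrange's formula gives $|K_i|\le C\varrho_i^{2k-2}$. It follows that $(\mathbb EK_i(s)^2)^{1/2}\le Ce^{-c\,\mathrm{dist}(s,F_i)}$, and Minkowski's inequality gives $\mathbb E\int(\sum_iK_i)^2\le Cn$.

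Each variable sends $\lfloor n\rfloor^{-1}\sum_i\mathcal I_i(x^v)$, using its own rules. By the Itô isometry, the difference estimates $\theta$ with risk $O(1/n)$.

### A.3 Cluster Encoding and Feedback

**Layout.** Choose powers of two $1/n\le\delta\le\epsilon\le1$ and an integer $r\in\{k-1,k\}$ with $r\ge2$. A *site* consists of $r$ fine slots of width $\delta$, each followed by a gap $\delta$. A *block* consists of $\epsilon/\delta$ consecutive sites followed by $k+1-r$ coarse slots of width $\epsilon$, each preceded by a gap $\epsilon$. A block has length $2(k+1)\epsilon$.

The sites of a block share its coarse slots, so each site has $k+1$ slots. Each slot is owned by one variable:

- For patch forecasters, ownership alternates from left to right.
- For feedback forecasters, variable 2 owns one fine slot and variable 1 owns the rest.

Let $w_v$ be the product of the widths of the slots of a site owned by $v$. A site is *$v$-ready* if each of these slots contains a timestamp of $v$. A block *succeeds* if its first 1-ready site and its first 2-ready site exist and coincide.

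**Probability and cost.** A block has a $v$-ready site with probability at most $(\epsilon/\delta)w_v$. A given site is ready for both variables with probability at least $2^{-k-1}w_1w_2$. Independently, with probability at least $e^{-2}$, each variable misses its first fine slot in every other site of the block. Hence a block succeeds with probability at least $c(\epsilon/\delta)w_1w_2$.

Use $\lceil C\Lambda\delta/(\epsilon w_1w_2)\rceil$ disjoint blocks. By independence and Chernoff's bound, the following holds outside an event of probability $O(n^{-2k-1})$. Some block succeeds, and for each $v$ at most $C'\Lambda/w_{3-v}$ blocks have a $v$-ready site.

In the patch scheme, each encoder reports its first ready site in every block that has one, with one observation per owned slot. In the feedback scheme, only encoder 1 does so, and encoder 2 answers for one successful block. An encoder that would exceed its budget signals failure.

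Put $\bar B=B/(C_1\Lambda^2)$ and $\bar n=n/(C_1\Lambda)$ with $C_1$ large. The blocks fit in the window and the budget is met if

$$
\delta^{r-1}\epsilon^{k+1-r}\ge1/\bar n,\qquad
\begin{cases}\min\{w_1,w_2\}\ge1/\bar B&\text{(patch)},\\ w_2\ge1/\bar B&\text{(feedback)}.\end{cases} \tag{4}
$$

**Error.** Apply (2) to a successful block. The kernel $s\mapsto[S](\cdot-s)_+^{k-1}$ is a B-spline. It is supported in the convex hull of $S$ and bounded by $1/\operatorname{diam}S$. Given the timestamps, we thus have $\operatorname{Var}([S]Z)\le1/\epsilon$.

Since $[S]1=0$, the number $-[S]u$ is the sum of $\prod_{t'\ne t}(t-t')^{-1}$ over the points $t\in S$ of variable 2. Under either ownership pattern these terms have the same sign. A fine slot contributes at least $c\,\delta^{1-r}\epsilon^{r-k-1}$ in absolute value. The risk is therefore at most

$$C\delta^{2r-2}\epsilon^{2(k-r)+1}+Cn^{-2}.$$

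**Parameters.** If $\bar B<1$, then $\Psi_{\rm patch},\Psi_{\rm fb}\le n$ and quadrature suffices. Otherwise use the following values, where $j=\lfloor k/2\rfloor$, and round $\delta$ and $\epsilon$ up to powers of two.

| Scheme | $r$ | $\delta$ | $\epsilon$ |
|---|---|---|---|
| Patch, $k\ne3$ | $2j$ | $\max\{\bar B^{-1/j},\bar n^{-1/(2j-1)}\}$ | $1$ |
| Patch, $k=3$ | $3$ | $\max\{\bar B^{-1/2},\bar n^{-1/2}\}$ | $\max\{\delta,1/(\bar n\delta^2)\}$ |
| Feedback | $k$ | $\max\{\bar B^{-1},\bar n^{-1/(k-1)}\}$ | $\max\{\delta,1/(\bar n\delta^{k-1})\}$ |

Each row satisfies (4). The leading terms of the risk are of order $\delta^{4j-2}$, $\max\{\delta^5,\delta^2/\bar n\}$ and $\max\{\delta^{2k-1},\delta^{k-1}/\bar n\}$, respectively. Each is at most $\Lambda^C/\Psi_\star$.

Take the best of this scheme, quadrature and the constant forecast zero, and restore the units. This gives the upper bound in (3). The joint bound follows from the feedback bound with $B=\lceil n\rceil$. □

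## B Lower Bounds

By fixing the shared randomness, we may assume that the forecaster is deterministic. Let $\Pi$ denote what the decoder reads. For patch and feedback forecasters, $\Pi$ takes at most $2^B$ values. Each of its level sets is a rectangle, that is, the product of a set of records of variable 1 and a set of records of variable 2.

We write $\|\cdot\|$ for the total variation norm, normalized so that a probability measure has norm one.

### B.1 A Communication Lemma

Let $Q$ be the law of a pair $(X,Y)$, where either side may take a special value $\varnothing$. Let $\bar Q$ be the law obtained by replacing each side by $\varnothing$ independently with probability $1/2$. Encoder 1 holds $X_1,\dots,X_N$, and encoder 2 holds $Y_1,\dots,Y_N$.

For a finite signed measure $G$, let $\mathcal T(G)$ be the image under $\Pi$ of

$$\sum_{i=1}^NQ^{\otimes(i-1)}\otimes G\otimes Q^{\otimes(N-i)}.$$

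Define $G^\square$ by

$$\int F\,dG^\square=\int\big[F(x,y)-F(x,\varnothing)-F(\varnothing,y)+F(\varnothing,\varnothing)\big]\,G(dx,dy).$$

Note that $\|\mathcal T(G)\|\le N\|G\|$ and $\|G^\square\|\le4\|G\|$.

**Lemma B.1** (Detecting a Rare Interaction)**.** *Assume $\bar Q\le4Q$. Let $G=\phi Q$ with $|\phi|\le\mathbf 1_E$. Suppose $Q(E)\le p$, and almost surely $Q(E\mid X)\le a$ and $Q(E\mid Y)\le b$. Then $\|\mathcal T(G^\square)\|$ is at most*

*(i) $16\min\{Np,\sqrt{Np}\}$ for every $\Pi$;*

*(ii) $16\sqrt{2B\min\{a,b\}}$ for a patch forecaster;*

*(iii) $128B(a+b)$ for a feedback forecaster.*

*Proof.* **Step 1: Erasure representation.** For each $i$, draw independently a bit $J_i$ with mean $1/4$, pairs $(x_i,y_i)\sim Q$ and $(x_i',y_i')\sim(4Q-\bar Q)/3$, and fair signs $\xi_i,\zeta_i$.

- If $J_i=0$, put $(X_i,Y_i)=(x_i',y_i')$.
- If $J_i=1$, put $X_i=x_i$ when $\xi_i=1$ and $X_i=\varnothing$ otherwise. Define $Y_i$ from $y_i$ and $\zeta_i$ in the same way.

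The pairs $(X_i,Y_i)$ are independent with law $Q$. Let $\Omega$ collect all the drawn variables except the signs. Put $\phi_i=\phi(x_i,y_i)$ and $\Gamma=\sum_iJ_i\phi_i\xi_i\zeta_i$. Averaging over $J_i,\xi_i,\zeta_i$ shows that $\mathcal T(G^\square)=16\,\mathbb E[\Gamma;\Pi\in\cdot\,]$. Thus

$$\|\mathcal T(G^\square)\|=16\,\mathbb E\big|\mathbb E[\Gamma\mid\Pi]\big|. \tag{5}$$

Since $\mathbb E|\Gamma|\le Np$ and $\mathbb E\Gamma^2\le Np$, part (i) follows.

We will use one standard inequality. Suppose the vector $\xi$ is independent of $\Omega'$, and $M$ takes at most $2^B$ values. Pinsker's inequality and the independence of the signs give

$$\sum_i\mathbb E\big(\mathbb E[\xi_i\mid M,\Omega']\big)^2\le2\sum_iI(\xi_i;M\mid\Omega')\le2I(\xi;M\mid\Omega')\le2B. \tag{6}$$

**Step 2: Patch forecasters.** Let $\Omega'=(J_i,y_i,y_i')_{i\le N}$ and $\hat\zeta_i=\mathbb E[\zeta_i\mid M_2,\Omega']$. The message $M_2$ is a function of $(\Omega',\zeta)$, so

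$$\mathbb E[\Gamma\mid\Omega,\xi,M_2]=\sum_iJ_i\phi_i\xi_i\hat\zeta_i.$$

The signs $\xi_i$ make these terms orthogonal. Moreover, $\mathbb E[\phi_i^2\mid\Omega',\zeta]\le b$. By (6), applied to $\zeta$, the second moment of the sum is at most $2Bb$. Since $\Pi$ is a function of $(\Omega,\xi,M_2)$, Jensen's inequality bounds (5) by $16\sqrt{2Bb}$. Exchanging the encoders proves (ii).

**Step 3: Feedback forecasters.** Fix $i$ and a value of $\Omega$ with $J_i=1$. The encoders' inputs are now independent. The rectangle property gives

$$\Pr(\Pi=\pi\mid\Omega,\xi_i,\zeta_i)=f_{\xi_i}(\pi)\,g_{\zeta_i}(\pi),$$

where $f_\pm(\pi)$ and $g_\pm(\pi)$ are the conditional probabilities of the two sides of the rectangle. With $0/0=0$, define

$$T(\pi)=g_-\frac{(f_+-f_-)^2}{f_++f_-},\qquad T'(\pi)=f_-\frac{(g_+-g_-)^2}{g_++g_-},$$

and let $\alpha_i=\sum_\pi T(\pi)$ and $\alpha_i'=\sum_\pi T'(\pi)$.

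The numbers $\Theta(\pi)=(f_+-f_-)(g_+-g_-)$ sum to zero, because each product $f_\pm g_\pm$ sums to one. We claim that $|\Theta|\le2(T+T')$ wherever $\Theta<0$. By symmetry, assume $f_+>f_-$ and $g_+<g_-$.

- If $f_+\ge3f_-$, then $|\Theta|\le(f_+-f_-)g_-\le2T$.
- Otherwise $f_++f_-\le4f_-$ and $g_++g_-\le2g_-$. Hence $TT'\ge\Theta^2/8$, and so $|\Theta|\le\sqrt2\,(T+T')$.

This proves the claim. The positive and negative parts of $\Theta$ have equal sums, so

$$\mathbb E\Big[\big|\mathbb E[\xi_i\zeta_i\mid\Pi,\Omega]\big|\ \Big|\ \Omega\Big]=\tfrac14\sum_\pi|\Theta(\pi)|\le\alpha_i+\alpha_i'.$$

The quantity $\alpha_i$ involves $g_-$ but not $g_+$, so it does not depend on $y_i$. Averaging over $y_i$ gives $\mathbb E[J_i|\phi_i|\alpha_i]\le a\,\mathbb E[J_i\alpha_i]$. Restricting to the event $\zeta_i=-1$ and then using Jensen's inequality gives

$$\tfrac14\mathbb E[J_i\alpha_i]\le\mathbb E\big(\mathbb E[\xi_i\mid\Pi,\Omega,\zeta_i]\big)^2\le\mathbb E\big(\mathbb E[\xi_i\mid\Pi,\Omega,\zeta]\big)^2.$$

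By (6), $\sum_i\mathbb E[J_i\alpha_i]\le8B$. The same argument applies to $\alpha_i'$, with $b$ in place of $a$. Hence $\mathbb E|\mathbb E[\Gamma\mid\Pi,\Omega]|\le8B(a+b)$, and (5) gives (iii). □

### B.2 Cluster Types

Let $A_1,A_2$ be independent unit-rate Poisson processes on $[0,1]$. Call the pair *regular* if it has at most $\Lambda$ points in total and they are pairwise at least $n^{-3}$ apart. Regularity fails with probability $O(n^{-3})$.

A *type* $\tau$ consists of powers of two $n^{-3}\le d_1\le\dots\le d_k\le1$ and a partition $\{2,\dots,k\}=I_1\sqcup I_2$. There are $O(\Lambda^k)$ types. Define

$$
p_\tau=\prod_{l=1}^kd_l,\qquad a_\tau=d_1\prod_{l\in I_2}d_l,\qquad b_\tau=d_1\prod_{l\in I_1}d_l,\qquad V_\tau=\frac{p_\tau^2}{d_k}.
$$

Fix a smooth function $\beta$ on $\mathbb R$ that vanishes outside $(0,1)$ and satisfies $\sum_{i\in\mathbb Z}\beta(t-i/2)=1$.

**Lemma B.2** (Classification of Clusters)**.** *The regular pairs with $A_1$ nonempty can be partitioned into events $E_\tau$ such that*

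$$\Pr(E_\tau)\le Cp_\tau,\qquad\Pr(E_\tau\mid A_1)\le C\Lambda a_\tau,\qquad\Pr(E_\tau\mid A_2)\le C\Lambda b_\tau. \tag{7}$$

*On $E_\tau$ there is a smooth function $h$ that vanishes outside $(0,1)$, equals $\beta$ on $A_1$, vanishes on $A_2$, and satisfies $\|h^{(k)}\|_{L^2}\le C\Lambda/\sqrt{V_\tau}$.*

*Proof.* **Step 1: Interpolation.** List $\{-k,\dots,-1\}\cup A_1\cup A_2$ as $t_1<\dots<t_L$, and let $u$ be the indicator of $A_1$. Let $q_i$ be the polynomial of degree below $k$ that interpolates $u$ at $t_i,\dots,t_{i+k-1}$. Then $q_1=0$. With $S_i=\{t_i,\dots,t_{i+k}\}$, comparing zeros and leading coefficients gives

$$q_{i+1}(t)-q_i(t)=\operatorname{diam}(S_i)\cdot[S_i]u\cdot\prod_{l=1}^{k-1}(t-t_{i+l}).$$

Fix a smooth function $H$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Set

$$g(t)=\sum_{i=1}^{L-k}H\Big(\frac{t-t_i}{\operatorname{diam}S_i}\Big)\big(q_{i+1}(t)-q_i(t)\big).$$

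At $t=t_m$, the terms with $i\ge m$ vanish. In each term with $i<m$, either the first factor is one or the second is zero. The sum therefore telescopes to $q_{\min\{m,L-k+1\}}(t_m)=u(t_m)$.

By Leibniz's rule, the $k$-th derivative of the $i$-th term is supported in $[t_i,t_{i+k}]$ and bounded by $C|[S_i]u|$. Since $g$ vanishes on $(-\infty,-k]$, its lower derivatives on $[0,1]$ are at most $C\|g^{(k)}\|_{L^2}$. Hence $h=\beta g$ has the required values, and

$$\|h^{(k)}\|_{L^2}\le C\Lambda\max_i\sqrt{\operatorname{diam}S_i}\;\big|[S_i]u\big|. \tag{8}$$

The maximum is positive because $A_1$ is nonempty.

**Step 2: Assigning a type.** Suppose a set $S$ of at least two nodes has $[S]u\ne0$. Then $u$ is not constant on $S$, so there are $t,t'\in S$ with $u(t)\ne u(t')$ and $|t-t'|\ge\frac12\operatorname{diam}S$. The recursion

$$[S]u=\frac{[S\setminus\{t'\}]u-[S\setminus\{t\}]u}{t-t'}$$

gives a subset $S'$ with one point fewer such that $|[S]u|\le4|[S']u|/\operatorname{diam}S$.

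Iterate from the maximizer in (8), breaking ties by a fixed rule. This orders its points as $z_0,\dots,z_k$, with $z_0\in A_1$ and $z_1\notin A_1$, so that

$$\big|[\{z_0,\dots,z_k\}]u\big|\le4^k\prod_{l=1}^k\big(\operatorname{diam}\{z_0,\dots,z_l\}\big)^{-1}.$$

Let $d_l$ be $\min\{1,\operatorname{diam}\{z_0,\dots,z_l\}\}$, rounded up to a power of two. Let $I_1=\{l\ge2:z_l\in A_1\}$. This defines $\tau$, and the right side of (8) is at most

$$\frac{C\Lambda}{d_1\cdots d_{k-1}\sqrt{d_k}}=\frac{C\Lambda}{\sqrt{V_\tau}}.$$

**Step 3: Probabilities.** If $d_l<1$, then $z_l$ lies within $d_l$ of $z_0$, so it is not one of the added negative nodes. It belongs to $A_1$ if $l\in I_1$, and to $A_2$ otherwise. The expected number of tuples of distinct Poisson points $(z_0,(z_l)_{d_l<1})$ with these properties is at most $2^kp_\tau$. This proves the first bound in (7).

Given $A_1$, take a union bound over at most $\Lambda$ choices of $z_0$ and count only the required points of $A_2$. This proves the second bound.

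The third bound is trivial if $d_1=1$. Otherwise, given $A_2$, take a union bound over $z_1\in A_2$. The process $A_1$ must contain distinct points within $2d_l$ of $z_1$, one for each $l\in\{1\}\cup I_1$ with $d_l<1$. Counting these tuples completes the proof. □

### B.3 Optimizing over Types

Let $\kappa_\tau=\min\{a_\tau,b_\tau\}$, and define

$$
m_\tau=\begin{cases}\min\{np_\tau,\,B\kappa_\tau\}&\text{(patch)},\\ \min\{np_\tau,\,Bd_1\}&\text{(feedback)},\\ np_\tau&\text{(joint)}.\end{cases}
$$

This is roughly the number of clusters of type $\tau$ that a forecaster can locate.

**Lemma B.3** (Exponents)**.** *For every $k\ge2$, every class and every type, $V_\tau\ge\min\{m_\tau^2,m_\tau^{2k}\}/\Psi_\star$.*

*Proof.* We drop the subscript $\tau$. Since $d_1\le\dots\le d_k\le1$,

$$V\ge p^2,\qquad V\ge p\,d_1^{k-1},\qquad V\ge d_1^{2k-1}. \tag{9}$$

We claim also that

$$V\ge\kappa^\gamma\quad(k\ne3),\qquad V\ge\max\{\kappa^{5/2},p\kappa\}\quad(k=3). \tag{10}$$

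Given these, substitute $p\ge m/n$, together with $\kappa\ge m/B$ for patches or $d_1\ge m/B$ for feedback. For each term $\Psi'$ of the minimum defining $\Psi_\star$, this gives $V\ge m^\alpha/\Psi'$ with some $2\le\alpha\le2k$. The lemma follows.

To prove (10), put $\lambda_l=-\log d_l$, so that $\lambda_1\ge\dots\ge\lambda_k\ge0$. Let $\Sigma_v=\sum_{l\in I_v}\lambda_l$ and $K=-\log\kappa=\lambda_1+\max\{\Sigma_1,\Sigma_2\}$. Then

$$-\log V=2\lambda_1+2\Sigma_1+2\Sigma_2-\lambda_k.$$

If $k=3$, then $\lambda_1+\lambda_2\le K$ and $\lambda_3\le K/2$. Thus $-\log V=2(\lambda_1+\lambda_2)+\lambda_3$ is at most $5K/2$ and at most $K-\log p$.

If $k\ne3$, let $j=\lfloor k/2\rfloor$. There are three cases.

1. If $\lambda_1\ge K/j$, then $-\log V\le4K-2\lambda_1\le\gamma K$.
2. If $\lambda_1<K/j$ and some $I_v$ has at most $j-1$ elements, then $-\log V\le2K+2(j-1)\lambda_1\le\gamma K$.
3. Otherwise $\lambda_1<K/j$, $k=2j+1$ with $j\ge2$, and $|I_1|=|I_2|=j$. By symmetry, assume $k\in I_2$. Then $\Sigma_2-\lambda_k\le(j-1)\lambda_1$, so
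$$-\log V\le2K+(K-\lambda_1)+(j-1)\lambda_1=3K+(j-2)\lambda_1\le\gamma K.\qquad\square$$

### B.4 Proof of the Lower Bound in Theorem 4.1

We show that the laws of $\Pi$ under any two offsets $\theta_0$ and $\theta_0+\eta$ differ by at most one in norm, provided that

$$0<\eta\le\min\big\{c/\sqrt n,\ \Lambda^{-C}/\sqrt{\Psi_\star}\big\}. \tag{11}$$

**Step 1: Reduction to independent cells.** Write the shift of variable 1 as $\eta\sum_i\beta(t-i/2)$. Apply the terms with even $i$ first and those with odd $i$ second. It suffices to show that each stage changes the law of $\Pi$ by at most $1/2$.

Within a stage, the bumps occupy $N\le2n$ adjacent unit cells covering the window. Extend the Poisson sampling to all of these cells, and let the forecaster ignore the added points.

Condition on $(Z,Z',\dots,Z^{(k-1)})$ at all cell endpoints. These variables have the same law before and after the shift. On each cell, $Z$ is now a fixed polynomial plus a centered Gaussian bridge $U$. By the Markov property the bridges are independent and identically distributed. Their Cameron–Martin space is $H_0^k[0,1]$, with norm $\|h^{(k)}\|_{L^2}$. Each encoder can add fixed functions to its own values. We may therefore absorb the polynomials, $\theta_0$ and any earlier stage into the forecaster without changing its class.

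The cells are now independent with common law $Q_0$ before the shift and $Q_1$ after it. Here, for $s\in\{0,1\}$, $Q_s$ is the law of

$$X=\big(A_1,(U+s\eta\beta)|_{A_1}\big),\qquad Y=\big(A_2,U|_{A_2}\big).$$

Let $\varnothing$ denote the empty record.

**Step 2: Interpolation.** For $s\in[0,1]$, let $Q_s=(1-s)Q_0+sQ_1$, with marginals $\mu_s$ and $\nu$. Let $\mathcal T_s$ be the operator of Section B.1 for $Q=Q_s$. Differentiating $Q_s^{\otimes N}$ shows that the change in the law of $\Pi$ is at most

$$\int_0^1\|\mathcal T_s(Q_1-Q_0)\|\,ds. \tag{12}$$

The restriction of $Q_s$ to $\{Y=\varnothing\}$ is $e^{-1}\mu_s\otimes\delta_\varnothing$. Its restriction to $\{X=\varnothing\}$ is $e^{-1}\delta_\varnothing\otimes\nu$, and $Q_s(\varnothing,\varnothing)=e^{-2}$. Hence $\bar Q_s\le\frac14(1+e)^2Q_s\le4Q_s$, so Lemma B.1 applies.

Since $Q_0$ and $Q_1$ have the same second marginal,

$$Q_1-Q_0=(\mu_1-\mu_0)\otimes\delta_\varnothing+(Q_1-Q_0)^\square. \tag{13}$$

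**Step 3: The marginal term.** By the Cameron–Martin formula and data processing, both $\chi^2$-divergences between $\mu_0$ and $\mu_1$ are at most $\exp(\eta^2\|\beta^{(k)}\|_{L^2}^2)-1\le C\eta^2$.

The first term of (13) has a mean-zero density with respect to $Q_s$. Its second moment is $e\int(d\mu_1-d\mu_0)^2/d\mu_s$, which is at most $C\eta^2$ by convexity of $x\mapsto1/x$. Applying Cauchy–Schwarz to a sum of $N$ independent copies of this density gives

$$\big\|\mathcal T_s\big((\mu_1-\mu_0)\otimes\delta_\varnothing\big)\big\|\le C\eta\sqrt n. \tag{14}$$

**Step 4: The interaction term.** Given the timestamps, $Q_0$ and $Q_1$ are Gaussian with a common covariance. Let $\Delta$ be the Mahalanobis distance between their means, and let $\ell$ be their log-likelihood ratio. If $A_1$ is empty, the two laws agree. On $E_\tau$, adding $\eta h$ from Lemma B.2 to $U$ produces exactly the change of mean. Therefore

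$$\Delta\le\eta\|h^{(k)}\|_{L^2}\le C\Lambda\eta/\sqrt{V_\tau}.$$

Under either law, $\ell$ is conditionally $N(\pm\Delta^2/2,\Delta^2)$. Discard the event that the timestamps are irregular or $|\ell|>\Delta^2/2+\Lambda\Delta/2$. It has probability $O(n^{-3})$ under both laws, so it contributes $O(n^{-2})$ to $\|\mathcal T_s((Q_1-Q_0)^\square)\|$.

Let $G_\tau$ be the restriction of $Q_1-Q_0$ to the remaining part of $E_\tau$. Put $\bar s=\min\{s,1-s\}$ and $\omega_\tau=\min\{1,\eta/\sqrt{V_\tau}\}$. On that part,

$$\Big|\frac{dG_\tau}{dQ_s}\Big|\le\frac{\tanh(|\ell|/2)}{\bar s}\le\frac{\Lambda\min\{1,\Delta\}}{\bar s}\le\frac{C\Lambda^2\omega_\tau}{\bar s}.$$

Under $Q_s$, the process $A_2$ is independent of $X$, and $A_1$ is independent of $Y$. Thus (7) also bounds $Q_s(E_\tau\mid X)$ and $Q_s(E_\tau\mid Y)$. Lemma B.1, together with $a_\tau,b_\tau\le d_1$, gives

$$
\|\mathcal T_s(G_\tau^\square)\|\le\frac{\Lambda^C\omega_\tau}{\bar s}\times\begin{cases}\sqrt{m_\tau}&\text{(patch)},\\ m_\tau&\text{(feedback or joint)}.\end{cases} \tag{15}
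$$

For any $m_0\in(0,1)$, we have

$$\omega_\tau\max\{m_\tau,\sqrt{m_\tau}\}\le\sqrt{m_0}+\eta\sqrt{\Psi_\star}\,m_0^{-k}.$$

Indeed, if $m_\tau\le m_0$, use $\omega_\tau\le1$. Otherwise use Lemma B.3, which gives $\omega_\tau\le\eta\sqrt{\Psi_\star}/\min\{m_\tau,m_\tau^k\}$.

**Step 5: Aggregation.** The integrand of (12) is at most $2N$, so the range $\bar s<n^{-2}$ contributes $O(1/n)$. On the remaining range, $\int ds/\bar s=O(\Lambda)$. Summing (15) over the $O(\Lambda^k)$ types and adding (14) bounds (12) by

$$C\eta\sqrt n+\frac Cn+\Lambda^{C_2}\Big(\sqrt{m_0}+\eta\sqrt{\Psi_\star}\,m_0^{-k}\Big).$$

Take $m_0=\Lambda^{-2C_2-2}$. With suitable constants in (11), this is at most $1/2$. The bound is uniform in the conditioning of Step 1, which proves the claim.

**Step 6: From testing to risk.** The laws of $\Pi$ under $\theta_0$ and $\theta_0+\eta$ share mass at least $1/2$. The two conditional risks therefore sum to at least $\eta^2/4$.

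Let $\varsigma$ be the prior standard deviation of $\theta$, and take the largest $\eta\le\varsigma$ allowed by (11). The prior density is at least $c/\varsigma$ on $[0,2\varsigma]$. Integrating over $\theta_0\in[0,\varsigma]$ shows that the risk is at least

$$c\min\Big\{\varsigma^2,\ \frac1{n+\Psi_\star\Lambda^{C}}\Big\}.$$

Multiplying by $\sigma^2n^{1-2k}=\varsigma^{-2}$ restores the units and gives the lower bound in (3). □

### B.5 Proof of Proposition 4.4

The processes $\log z^v(t)+t/2$ follow model (1) with $k=\sigma=1$. Section A.2, Lemmas B.1 and B.2, and the bounds (14) and (15) hold unchanged for $k=1$. In particular, quadrature has normalized risk $O(1/n)$.

Now $p_\tau=a_\tau=b_\tau=V_\tau=d_1$, so $\omega_\tau\sqrt{m_\tau}\le\eta\sqrt B$ for patch forecasters. Hence (12) is at most $C\eta\sqrt n+C/n+\Lambda^{C}\eta\sqrt B$. Step 6 gives normalized risk at least $c/(n+B\Lambda^{2C})$, which is of order $1/n$ in the stated range.

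For the joint bound, consider the unit cells of the window that contain exactly one timestamp of each variable. If the two timestamps in cell $i$ are $g_i$ apart, the difference of the observed values is conditionally $N(\theta,g_i)$. These differences are independent given $\theta$ and the timestamps. Their precision-weighted mean has variance $1/\sum_ig_i^{-1}$.

The variables $\min\{g_i^{-1},\sqrt n\}$, set to zero on the other cells, are independent, lie in $[0,\sqrt n]$, and have mean at least $c\log n$. By Chernoff's bound, their sum is at least $c'n\log n$ outside an event of probability $e^{-c'\sqrt n}$. Outputting zero on that event gives normalized risk $O(1/(n\log n))$. Dividing all three bounds by $n$ restores the units. □
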